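# On when causal effects can imitate a common factor across waves of data

Claude

*Autonomous unpublished manuscript*

**Summary.** One wave of data may be unable to separate a single common factor from several factors that causally affect one another. We determine when further waves separate them. The factors follow a stationary diffusion with independent shocks and unknown, possibly nonlinear, causal effects, and the error of each indicator is an arbitrary process. Suppose that there are at least two factors. Suppose also that a one-factor model, with no restriction on its distributions or dynamics, fits two waves over a range of follow-up times and fits one set of three waves. We show that the causal effects must then be linear, reciprocal and of rank one. Conversely, systems of this form fit a one-factor model exactly at every set of waves. The third wave can be dropped if the fitted factor is normal. For linear effects a single follow-up time is enough, apart from aliasing. A corresponding classification is given for any number of fitted factors, where three closely spaced waves suffice and two do not.

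*Keywords*: Causal effect; factor analysis; identifiability; longitudinal data; mutualism; unidimensionality

## 1. Introduction

Indicators may be associated because they share a common cause, or because the things they measure affect one another (van der Maas *et al.*, 2006). VanderWeele and Batty (2023) showed that, when shocks decay, causally related factors can converge to a state in which one-wave factor analysis finds a single factor. They argued that this may happen even when every indicator has a factor of its own. They suggested that two waves with time-invariant loadings might, under linearity and normality, separate causal from conceptual relations, and left the conditions for this open.

Exact equivalences between network and factor models are known for one wave (Marsman *et al.*, 2018; Waldorp and Marsman, 2022; see Kistermann *et al.*, 2026, for a review). Longitudinal studies have compared particular parametric versions of the two accounts (Kievit *et al.*, 2017; Aristodemou *et al.*, 2023). Mlikota (2026) writes a low-rank network autoregression as a factor model, but those factors are functions of past observations and so are not independent of the error processes. Recke and Hansen (2026) identify linear effects, up to scale, from one wave with non-normal shocks, taking the network model as given. These results do not say which causal systems would pass a longitudinal test of the common factor model.

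The present paper lists those systems, within a nonparametric class of equilibrium dynamics. That the listed systems pass is a short calculation, related to the innovations representation (Kailath, 1968) and to the confounding of contagion with heterogeneity (Feller, 1943). The main result is that no other system passes.

## 2. Multi-Wave Factor Analysis with Causally Related Factors

Let the factors $\eta^t\in\mathbb R^m$ be the stationary solution, and the indicators $Y^t\in\mathbb R^p$ the measurements, in

$$d\eta^t=\mu(\eta^t)\,dt+dW^t,\qquad Y_i^t=\lambda_i\eta^t_{k(i)}+\varepsilon_i^t. \tag{1}$$

Here $W$ is a standard Brownian motion, so each factor has its own independent shocks and is scaled to give them unit variance. The direct effect of factor $j$ on factor $k$ is $\partial_j\mu_k$. Every $\lambda_i$ is non-zero and every factor has at least one indicator. The processes $\eta,\varepsilon_1,\dots,\varepsilon_p$ are mutually independent. The errors are otherwise arbitrary: they may be autocorrelated, lack moments, or vanish. We assume throughout:

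**(A)** $\mu$ is smooth with bounded derivatives of every positive order, and $x'Q\mu(x)\le C-|x|^2$ for some positive definite $Q$ and constant $C$.

This covers every stable linear system, with or without added smooth saturating effects. Under (A) the stationary law is unique, has a smooth positive density $\rho$, and satisfies $E\exp(\delta|\eta^0|^2)<\infty$ for some $\delta>0$. These are standard consequences of the Lyapunov function $\exp(\delta x'Qx)$ (Bogachev *et al.*, 2015). We centre $\eta$ at zero.

The analyst fits $r$ factors with a $p\times r$ loading matrix $\Gamma$. We say that the model *fits* the waves $t_1<\dots<t_T$ if

$$(Y^{t_l})_{l\le T}\ \overset{d}{=}\ (\Gamma F^l+U^l)_{l\le T},$$

where $F=(F^l)_l$ and the $p$ vectors $U_i=(U_i^l)_l$ are mutually independent, and $F^1$ is not confined to an affine hyperplane. Fit refers to the whole distribution. Nothing is assumed about how $F$ or $U_i$ behaves over time. We use the condition of Anderson and Rubin (1956), with zero rows excluded:

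**(B)** No row of $\Gamma$ is zero, and after any row is deleted there remain two disjoint sets $\mathcal I,\mathcal J$ of $r$ rows with $\Gamma_{\mathcal I}$ and $\Gamma_{\mathcal J}$ invertible.

For $r=1$ this says that $p\ge3$ and that the loading vector $\gamma$ has no zero entry.

**Theorem 1** *Suppose that $m\ge2$, $p\ge3$, and $\gamma$ has no zero entry. Let $\mathcal T\subset(0,\infty)$ be any bounded infinite set of follow-up times. For the one-factor model with loadings $\gamma$, the following are equivalent.*

*(a) For every $t\in\mathcal T$, it fits the waves $(0,t)$ with $F^1$ normal.*

*(b) For every $t\in\mathcal T$, it fits the waves $(0,t)$, and it also fits some set of three waves.*

*(c) It fits every finite set of waves, with $F$ taken from one stationary Gaussian process.*

*(d) Each indicator has its own factor and, numbering the factors so that $k(i)=i$,*

$$\mu(x)=-\beta x+vv'x,\qquad 0<|v|^2<\beta, \tag{2}$$

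*with $(\lambda_iv_i)_{i\le p}$ proportional to $\gamma$.*

**Proof**. Rescale so that every $\lambda_i=1$ and $|\gamma|=1$, and put $X_i^t=\eta^t_{k(i)}$.

Suppose (d) holds, and let $\alpha=\beta-|v|^2$. Then $X$ is Gaussian with spectral density proportional to

$$\frac{I}{\omega^2+\beta^2}+\left(\frac1{\omega^2+\alpha^2}-\frac1{\omega^2+\beta^2}\right)\gamma\gamma'.$$

The bracket is positive. So $X$ has the law of $\gamma F+O$, where $F,O_1,\dots,O_p$ are independent stationary Gaussian processes. Taking $U=O+\varepsilon$ gives (c). Clearly (c) implies (a) and (b).

It remains to derive (d) from (a) or from (b). For use in Section 5, Steps 1, 2, 4, 5 and 6 are written for any $\Gamma$ satisfying (B).

*Step 1: removing the errors.* Suppose that the model fits $T$ waves. Let $\ell$ denote a log characteristic function near the origin, and let $a$ be a $p\times T$ matrix with rows $a_i$. Independence gives

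$$\ell_X(a)=\ell_F(\Gamma'a)+\sum_i\psi_i(a_i),\qquad \psi_i=\ell_{U_i}-\ell_{\varepsilon_i}. \tag{3}$$

Given small $u,\tilde u$, choose $a$ supported on $\mathcal I$ and $\tilde a$ supported on $\mathcal J$ with $\Gamma'a=u$ and $\Gamma'\tilde a=\tilde u$. Then

$$\ell_F(u+\tilde u)-\ell_F(u)-\ell_F(\tilde u)=\ell_X(a+\tilde a)-\ell_X(a)-\ell_X(\tilde a). \tag{4}$$

Integrating against a smooth bump function of $\tilde u$ shows that $\ell_F$, and hence each $\psi_i$, is smooth near zero. Thus $F$ has all moments, and we centre it. By (3), every joint cumulant of $X$ involving at least two different indicators equals the corresponding cumulant of $\Gamma F$. In particular,

$$\Sigma:=\operatorname{cov}(X^0)=\Psi+\Gamma\Phi\Gamma', \tag{5}$$

with $\Psi$ diagonal and $\Phi=\operatorname{cov}(F^1)$ positive definite.

Say that a power series in $(a,b)\in\mathbb R^p\times\mathbb R^p$ has *factor form* if it can be written $f(\Gamma'a,\Gamma'b)+\sum_if_i(a_i,b_i)$. By (3), for $t\in\mathcal T$ the Taylor series of

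$$K_t(a,b)=\log E\exp(a\cdot X^0+b\cdot X^t)$$

has factor form.

*Step 2: passing to short follow-up times.* We show that every derivative $K^{(n)}=\partial_t^nK_t|_{t=0+}$ has factor form.

Let $L=\frac12\Delta+\mu\cdot\nabla$ be the generator of $\eta$ and $P_t$ its semigroup. Both preserve the smooth functions whose derivatives grow at most polynomially, and they commute on this class. For polynomials $f,g$, the moment $E\{f(\eta^0)g(\eta^t)\}$ is therefore smooth on $[0,\infty)$. We claim that it is analytic on $(0,\infty)$; compare Dong and Zhang (2020) for the heat equation.

The Bismut formula (Elworthy and Li, 1994) states that

$$\partial_jP_su(x)=s^{-1}E_x\left\{u(\eta^s)\int_0^s\frac{\partial\eta^\theta}{\partial x_j}\cdot dW^\theta\right\}.$$

By (A), the first two derivatives of $\eta^\theta$ in its starting point $x$ are uniformly bounded for $\theta\le1$. Hence $|\nabla P_su|\le Cs^{-1/2}(P_su^2)^{1/2}$ for $s\le1$. Applying the formula to $P_{s/2}(P_{s/2}u)$, differentiating once more, and using this bound gives $|\nabla^2P_su|\le Cs^{-1}(P_su^2)^{1/2}$. Since $\mu$ grows at most linearly,

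$$|LP_su(x)|\le C(s^{-1}+|x|^2)\{P_su^2(x)\}^{1/2}.$$

For $n\ge t$, iterate this bound in $L^nP_t=(LP_{t/n})^n$. The Markov property, Hölder's inequality and stationarity give, in $L^q(\rho)$ norms,

$$\|L^nP_tg\|_2\le C^n\,\big\|n/t+|x|^2\big\|_{4n}^n\,\|g\|_4\le\{C'(1+1/t)n\}^n\|g\|_4.$$

The last inequality uses $E\exp(\delta|\eta^0|^2)<\infty$. This proves the claim.

In each degree, factor form is a system of linear equations in the coefficients of $K_t$. These equations hold on $\mathcal T$. If $\mathcal T$ accumulates at a positive point, they hold for all $t>0$ by analyticity. Otherwise $\mathcal T$ accumulates at zero. In either case Taylor's theorem shows that they hold for every $K^{(n)}$.

Write $c=a+b$, $e_c(x)=e^{c\cdot x}$, and $E_c(\cdot)=E\{\,\cdot\,e_c(X^0)\}/Ee_c(X^0)$. Factor form is preserved by the change of variables from $(a,b)$ to $(c,b)$. In the new variables, the Hessian of $K^{(n)}$ in $b$ therefore lies in the linear space

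$$\mathcal S=\{D+\Gamma S\Gamma': D\text{ diagonal},\ S\text{ symmetric}\}.$$

*Step 3: the effects are reciprocal.* Here $r=1$. The Hessian of $K^{(1)}$ in $b$ has $(i,j)$ entry $1$ if $k(i)=k(j)$, and $0$ otherwise. Its off-diagonal entries must equal $s\gamma_i\gamma_j$ for some $s$. As $m\ge2$, one of them is zero, so all are. Hence $m=p$, and we take $X=\eta$.

Now $K^{(1)}=b\cdot E_c\mu+|b|^2/2$. Put $J(c)=E_c\mu+c/2$. By factor form, the part of $J_i$ of degree $n\ge1$ is $s\gamma_i(\gamma\cdot c)^n+s_ic_i^n$ for some constants $s,s_i$. Stationarity gives $c\cdot J(c)=E(Le_c)/Ee_c=0$. Thus $J(0)=0$ and

$$s(\gamma\cdot c)^{n+1}+\sum_is_ic_i^{n+1}=0.$$

The mixed monomials force $s=0$, and then every $s_i=0$. So $E\{(\mu+c/2)e_c\}=0$ for small $c$, and hence for all complex $c$. Fourier inversion gives $\mu\rho=\frac12\nabla\rho$. That is,

$$\mu=-\tfrac12\nabla V,\qquad \rho=e^{-V}. \tag{6}$$

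*Step 4: two pointwise constraints.* Assume $X=\eta$ and (6). Let $H=\nabla^2V$ and $\mathcal L=2L$, acting entrywise on vectors and matrices. In $L^2(\rho)$ we have the standard identities (Bakry *et al.*, 2014)

$$\langle f,\mathcal Lg\rangle=-\langle\nabla f,\nabla g\rangle,\qquad \nabla\mathcal Lg=(\mathcal L-H)\nabla g.$$

Consequently

$$M_n:=\frac{\langle e_a,\mathcal L^ne_b\rangle}{Ee_c}=-\frac{\langle ae_a,(\mathcal L-H)^{n-1}be_b\rangle}{Ee_c}.$$

Put $w=a'Hb$. Using $e_a\mathcal Le_b+e_b\mathcal Le_a=\mathcal Le_c-2(a\cdot b)e_c$, we obtain

$$M_1=-a\cdot b,\qquad M_2=(a\cdot b)^2+E_cw,$$

$$M_3=-(a\cdot b)^3-3(a\cdot b)E_cw+E_c(\mathcal Lw-a'H^2b).$$

Passing to derivatives of the logarithm gives

$$4K^{(2)}=a'E_c(H)b,\qquad 8K^{(3)}=a'E_c(\mathcal LH-H^2)b.$$

Substitute $a=c-b$ and take Hessians in $b$. Both $E_c(H)$ and $E_c(\mathcal LH-H^2)$ lie in $\mathcal S$ for all small $c$. By uniqueness of Laplace transforms, $H$ and $\mathcal LH-H^2$ take values in $\mathcal S$. Since $\mathcal S$ is a linear space, $\mathcal LH$ does too. Therefore

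$$H(x)\in\mathcal S\quad\text{and}\quad H(x)^2\in\mathcal S\qquad\text{for all }x. \tag{7}$$

*Step 5: solving the constraints.* Let $\mathcal G$ be the column space of $\Gamma$. For each $i$, take $\mathcal I,\mathcal J$ from (B) with row $i$ deleted. There are vectors $n^i,\tilde n^i\in\mathcal G^\perp$ with $i$th entry $1$, supported on $\mathcal I\cup\{i\}$ and $\mathcal J\cup\{i\}$ respectively. They show that

$$D\text{ diagonal and }n'D\tilde n=0\text{ for all }n,\tilde n\in\mathcal G^\perp\quad\Longrightarrow\quad D=0. \tag{8}$$

The decomposition $H(x)=D(x)+\Gamma S(x)\Gamma'$ is therefore unique, and smooth in $x$. Write also $H^2=\tilde D+\Gamma\tilde S\Gamma'$. Expanding the square and using (8) gives $\tilde D=D^2$. Multiplying on the left by $n'$, with $n\in\mathcal G^\perp$, then gives $n'D\Gamma S=0$. Thus

$$D(x)\text{ maps every column of }\Gamma S(x)\text{ into }\mathcal G. \tag{9}$$

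For $n\in\mathcal G^\perp$, the vector field $Dn=Hn$ is a gradient, so $n_i\partial_jD_{ii}=n_j\partial_iD_{jj}$. For $j\ne i$, one of $n^i,\tilde n^i$ has $j$th entry zero. Hence $D_{ii}$ depends only on $x_i$. The directional derivative $\partial_nH$, which is the Jacobian of $Dn$, is then diagonal. By uniqueness of the decomposition, $\partial_nS=0$.

Fix $i$. If row $i$ of $\Gamma S(x)$ vanished for every $x$, then $X_i^0$ would be independent of the other coordinates. By (5), this would give $\Gamma_i\Phi\Gamma_{\mathcal J}'=0$, contrary to (B). So for some $x$ there is a column $z$ of $\Gamma S(x)$ with $z_i\ne0$. By (9) and $\partial_nS=0$, the vector

$$\{D(x+\theta n^i)-D(x)\}z$$

belongs to $\mathcal G$ for every real $\theta$. It vanishes on $\mathcal J$, so it is zero. Its $i$th entry shows that $D_{ii}$ is constant. Thus $D$ is a constant matrix.

The projection of $\nabla V(x)-Dx$ on $\mathcal G^\perp$ is now constant. It has mean zero, so it vanishes. Since $E\{\nabla V(X^0)(X^0)'\}=I$, it follows from (5) that

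$$n'(I-D\Psi-D\Gamma\Phi\Gamma')=0\qquad(n\in\mathcal G^\perp).$$

By (8), $D\Psi=I$, and then $n'D\Gamma=0$. So $R=D/2$ preserves $\mathcal G$ and $\mathcal G^\perp$, and $V(x)-x'Rx$ depends only on the projection of $x$ on $\mathcal G$. Integrability of $e^{-V}$ makes $R$ positive definite on $\mathcal G^\perp$. The projection of the $i$th coordinate vector on $\mathcal G^\perp$ is non-zero and is an eigenvector of $R$ with eigenvalue $R_{ii}$. Hence every $R_{ii}>0$.

Let $O$ be the stationary solution of $dO=-RO\,dt+dW$; its coordinates are independent. Let $Z$ and $O_\parallel$ be the projections of $X$ and $O$ on $\mathcal G$. We have shown that $X-Z$ is independent of $Z$ and has the law of $O-O_\parallel$. The process $Z$ is a reversible diffusion on $\mathcal G$. Writing its stationary density as $h^2$, its drift is $g=\mu|_{\mathcal G}=\nabla h/h$. Put

$$q=\Delta h/h=\operatorname{div}g+|g|^2.$$

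By (A), $q(z)\to\infty$ as $|z|\to\infty$, and $q(z)=O(1+|z|^2)$. The semigroup of $Z$ is $f\mapsto h^{-1}e^{t(\Delta-q)/2}(hf)$.

*Step 6: $Z$ has a normal component.* At any set of waves that the model fits,

$$\ell_Z(a)-\ell_{O_\parallel}(a)-\ell_F(\Gamma'a)=\ell_X(a)-\ell_O(a)-\ell_F(\Gamma'a).$$

The left side is a function of $\Gamma'a$. By (3), the right side is a sum of functions of single rows. The argument for (4) shows that this function of $\Gamma'a$ is additive, hence linear. It is zero because all variables are centred. The law of $Z$ at these waves is determined by its moments, so

$$(Z^{t_l})_l\ \overset{d}{=}\ (O_\parallel^{t_l})_l+(\Gamma F^l)_l, \tag{10}$$

with independent summands.

*Step 7: (a) implies (d).* When $r=1$, the diagonal matrix $R$ has $\gamma$ as an eigenvector, so $R=\beta I$. Under (a), equation (10) makes $Z^0$ normal. Therefore $g(z)=-\alpha z$, where $1/(2\alpha)=1/(2\beta)+\Phi$. This is (2) with $v=(\beta-\alpha)^{1/2}\gamma$.

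*Step 8: (b) implies (d).* By Step 7 it is enough to prove that $Z^0$ is normal. Identify $\mathcal G$ with $\mathbb R$. Since $q\to\infty$, the equation

$$-\varphi''+q\varphi=\nu\varphi$$

has non-zero real solutions in $L^2(\mathbb R)$ for arbitrarily large $\nu$. It also has the solution $h$ for $\nu=0$.

By (10), the three fitted waves of $Z$ have the law of $(N_1,N_2+\xi,N_3)$, where $\xi$ is normal with some variance $\tau>0$ and is independent of $N$. For $f=\varphi/h$, the signed measure

$$E\{f(Z^{t_1})f(Z^{t_3});\,Z^{t_2}\in dz\}$$

is thus a finite signed measure convolved with a normal density. Its density extends to an entire function bounded by $C\exp\{(\operatorname{Im}z)^2/(2\tau)\}$. By reversibility and the Markov property, this density equals $e^{-\nu(t_3-t_1)/2}\varphi(z)^2$. Hence the square of every eigenfunction, including $h^2$, is entire of order at most two.

It follows that $q=h''/h$ extends to a meromorphic function. Its poles are non-real and occur in conjugate pairs. Suppose there is one. Choose a pole $z_0=x_0+\mathrm iy_0$, with $y_0>0$, such that the open segment from $\bar z_0$ to $z_0$ contains no pole. For $|y|<y_0$ put $d=y_0-|y|$. If $h^2$ vanishes to order $n$ at $z_0$, then near both ends

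$$\operatorname{Re}q(x_0+\mathrm iy)=-\frac{(n/2)(n/2-1)}{d^2}+O(d^{-1})\le\frac1{4d^2}+\frac Cd.$$

Take a smooth positive function $\zeta$ on $(-y_0,y_0)$ equal to $\{d\log(1/d)\}^{1/2}$ near the ends. There,

$$\frac{\zeta''}{\zeta}=-\frac1{4d^2}-\frac1{4d^2\log^2(1/d)}.$$

So $\zeta''/\zeta+\operatorname{Re}q$ is bounded above on the whole segment. Choose an eigenvalue $\nu$ strictly greater than this bound.

The corresponding $\varphi$ continues analytically along the segment, and $u(y)=\varphi(x_0+\mathrm iy)$ satisfies $u''=(\nu-q)u$. The entire function $\varphi^2$ vanishes at both ends. Otherwise $\varphi$ would be holomorphic and non-zero at an end, and $q=\nu+\varphi''/\varphi$ would have no pole there. Thus $|u|=O(d^{1/2})$, and $|u|/\zeta$ attains a positive maximum in the interior. At that point

$$\frac{\zeta''}{\zeta}\ \ge\ \frac{|u|''}{|u|}=\operatorname{Re}\frac{u''}u+\left(\operatorname{Im}\frac{u'}u\right)^2\ \ge\ \nu-\operatorname{Re}q,$$

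which contradicts the choice of $\nu$.

Hence $q$ is entire. So is $h$, since it solves $h''=qh$, and its order is at most two. We now use two classical facts (Laine, 1993, Chapters 2 and 5). If $h$ is entire of finite order and $h''/h$ is entire, then $h''/h$ is a polynomial, by the lemma on the logarithmic derivative. If $q$ is a polynomial of degree $n\ge1$, every non-zero solution of $h''=qh$ has order $(n+2)/2$. Thus $q$ is quadratic, with positive leading coefficient because $q\to\infty$. The positive eigenfunction $h$ is then the ground state of a harmonic oscillator, and $h^2$ is a normal density. ∎

The set $\mathcal T$ may be any interval, however short and however far from zero. Follow-up times scattered between eleven and thirteen months qualify, provided that they are assigned independently of the processes. The exceptional systems also leave a recognizable signature in the fitted model.

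**Corollary** *Suppose that (1) and (A) hold with $m\ge1$ and $p\ge3$, that $\gamma$ has no zero entry, and that (b) holds. Then either $m=1$, or the fitted factor is normal and, for some $0<\alpha<\beta$, its correlation across each follow-up time $t\in\mathcal T$ is*

$$\frac{\beta e^{-\alpha t}-\alpha e^{-\beta t}}{\beta-\alpha}. \tag{11}$$

**Proof**. If $m\ge2$, Theorem 1 gives (2). Dividing characteristic functions in (10) shows that $F$ is normal with autocovariance proportional to $e^{-\alpha t}/(2\alpha)-e^{-\beta t}/(2\beta)$. ∎

## 3. Linear Effects and a Single Follow-Up Time

For linear effects, the continuous-time counterpart of the setting of VanderWeele and Batty (2023), one follow-up time is enough and only covariances are needed. We must exclude aliasing, in which an oscillation is hidden by the spacing of the waves (Phillips, 1973).

**Theorem 2** *Let $m\ge2$, $p\ge3$ and $\mu(x)=-Ax$, and let $\gamma$ have no zero entry. Fix $t>0$ such that no eigenvalue of $A$ has imaginary part equal to a non-zero integer multiple of $\pi/t$. Then the one-factor model with loadings $\gamma$ fits the waves $(0,t)$ if and only if (d) holds.*

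**Proof**. Sufficiency follows from Theorem 1. For necessity, take every $\lambda_i=1$. Two indicators of the same factor have equal covariances with an indicator of another factor, so by (5) they have equal entries in $\gamma$. Collect these common values in $\bar\gamma\in\mathbb R^m$. By Step 1,

$$\Sigma_0:=\operatorname{cov}(\eta^0)=D_0+\phi_0\bar\gamma\bar\gamma',\qquad \Sigma_1:=\operatorname{cov}(\eta^t,\eta^0)=D_1+\phi_1\bar\gamma\bar\gamma'.$$

Here $\phi_0>0$, and $D_0,D_1$ are diagonal, with $k$th entries zero if factor $k$ has more than one indicator.

As $\Sigma_1$ is symmetric, $e^{-At}=\Sigma_1\Sigma_0^{-1}$ is self-adjoint for the inner product $x'\Sigma_0^{-1}y$. Its eigenvalues are real, and so by hypothesis are those of $A$. Thus $-At$ is its principal logarithm, and is also self-adjoint. The stationarity equation $A\Sigma_0+\Sigma_0A'=I$ then gives $A=\Sigma_0^{-1}/2$. Hence $\Sigma_1=f(\Sigma_0)$, where $f(s)=se^{-t/(2s)}$.

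The diagonal matrix $\Sigma_1-(\phi_1/\phi_0)\Sigma_0$ commutes with $\Sigma_0$, which has no zero off-diagonal entry. It therefore equals $\kappa I$ for some $\kappa$. If a factor had two indicators, $\kappa$ would be zero. The strictly increasing function $f(s)/s$ would then be constant on the spectrum of $\Sigma_0$, making $\Sigma_0$ diagonal. So $m=p$.

Because $f$ is strictly convex, $\Sigma_0$ has at most two distinct eigenvalues. Hence $\Sigma_0^2$ is a linear combination of $\Sigma_0$ and $I$. Its off-diagonal entries show that $(D_0)_{ii}+(D_0)_{jj}$ is the same for all $i\ne j$. Since $p\ge3$, the matrix $D_0$ is a multiple of $I$, and the multiple is positive because it is an eigenvalue of $\Sigma_0$. Inverting $\Sigma_0$ gives (2). ∎

## 4. Examples: Mutually Reinforcing Facets

One wave cannot suffice, even with shocks that never decay. Take any bounded, centred, non-constant $F$ and any positive loadings $\gamma$. Let $\rho$ be the density of $\gamma F+U$, where $U\sim N(0,I/2)$ is independent of $F$. The usual Langevin drift for this density is

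$$\mu(x)=\tfrac12\nabla\log\rho(x)=-x+\gamma E(F\mid\gamma F+U=x).$$

It satisfies (A), and its cross effects $2\gamma_i\gamma_j\operatorname{var}(F\mid x)$ are all positive. With $Y=\eta$, these $p$ interacting facets reproduce the one-factor distribution exactly at each single wave. The drift is nonlinear, so by Theorem 1 the design in (b) exposes every such system.

Now take three facets obeying (2) with $\beta=1$ and $v_i=1/2$. Each has a direct effect of $1/4$ on each of the others. Their correlations are $1/2$, so they are far from collapsing onto a line. Nevertheless, their joint law at all times is that of three indicators of one common factor. The two accounts disagree about interventions. Under (2), raising facet $j$ by one unit changes another facet $i$, a time $t$ later, by

$$\frac{v_iv_j}{|v|^2}\left(e^{-\alpha t}-e^{-\beta t}\right),\qquad \alpha=\beta-|v|^2.$$

In the example this is about $0.16$ at $t=2$. Under the common factor account, changing one indicator leaves the others unchanged.

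## 5. Some Generalizations

We now allow any number $r$ of fitted factors, in the case where each indicator has its own underlying factor. Rescale the indicators so that $Y=\eta+\varepsilon$, and let $\mathcal G$ again be the column space of $\Gamma$.

**Theorem 3** *Under (A) and (B), the following are equivalent for the model with loadings $\Gamma$.*

*(i) It fits the three waves $(0,t,2t)$ for each $t$ in some sequence decreasing to zero.*

*(ii) It fits every finite set of waves, with $F$ taken from one stationary Gaussian process.*

*(iii) $\mu(x)=-Ax$ with $A$ symmetric and positive definite, and there is a positive diagonal matrix $R$ such that $R\mathcal G=\mathcal G$, the column space of $R-A$ is $\mathcal G$, and $R^2-A^2$ is positive semidefinite.*

*For $r=2$, fit at the two waves $(0,t)$ for all $t>0$ does not imply (iii), even with normal factors.*

**Proof**. Under (iii), the matrix $(\omega^2I+A^2)^{-1}-(\omega^2I+R^2)^{-1}$ is positive semidefinite and vanishes on $\mathcal G^\perp$. After division by $2\pi$, it is the spectral density of a Gaussian process $\Gamma F$ whose covariance $(A^{-1}-R^{-1})/2$ has rank $r$. This gives (ii) as in Theorem 1, and (ii) implies (i).

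Assume (i). By stationarity of $X=\eta$, label the waves $-t,0,t$, and write $F^-,F^0,F^+$ for the centred fitted factors.

*The drift is a gradient.* The function $G(t)=\operatorname{cov}(X^0,X^t)+\operatorname{cov}(X^t,X^0)$ is smooth on $[0,\infty)$, with derivative $-I$ at zero. Hence

$$\operatorname{cov}(X^t-X^0)=G(0)-G(t)=tI+O(t^2),$$

$$\operatorname{cov}(X^t-2X^0+X^{-t})=3G(0)-4G(t)+G(2t)=2tI+O(t^3).$$

By Step 1, the cumulants of $F$ of order at least two are cross-cumulants of $\Gamma_{\mathcal I}^{-1}X_{\mathcal I}$ and $\Gamma_{\mathcal J}^{-1}X_{\mathcal J}$. Each moment of $F$ is therefore bounded uniformly in $t$, and

$$\|F^+-F^0\|_2=O(t),\qquad\|F^+-2F^0+F^-\|_2=O(t^{3/2}).$$

Interpolation between $L^2$ and $L^{12}$ gives $\|F^+-F^0\|_3=O(t^{3/5})$.

For $i\ne j$, consider the joint cumulant

$$\operatorname{cum}\big(X_i^0-X_i^{-t},\ X_j^t-X_j^0,\ c\cdot X^0,\dots,c\cdot X^0\big).$$

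It equals the corresponding cumulant of $\Gamma F$. In the latter, replacing $F^0-F^-$ by $F^+-F^0$ causes an error $O(t^{3/2+3/5})=o(t^2)$, by Hölder's inequality. After this replacement the cumulant is symmetric in $i$ and $j$.

Up to factorials, these cumulants are the Taylor terms in $c$ of $\operatorname{cov}_c(X_i^0-X_i^{-t},X_j^t-X_j^0)$, where $\operatorname{cov}_c$ is covariance under $E_c$. Stationarity gives

$$\partial_sE\{(X_i^0-X_i^{-s})u(X^0)\}\big|_{s=0+}=-E(x_iLu)=E(\mu_iu+\partial_iu).$$

Apply this with $u=e_c\mu_j$ and with $u=e_c$. It shows that the covariance above, divided by $t^2$, converges term by term to

$$\operatorname{cov}_c(\mu_i,\mu_j)+E_c(\partial_i\mu_j).$$

Symmetry and uniqueness of Laplace transforms give $\partial_i\mu_j=\partial_j\mu_i$, so $\mu=-\frac12\nabla V$ for some $V$. Integrating the inequality in (A) along the curves $e^{\theta Q}x$ shows that $V$ grows at least quadratically. Thus $e^{-V}$, normalized, is the stationary density, and (6) holds. Steps 2, 4, 5 and 6 now apply, and we use their notation.

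*The drift is linear.* Let $k_t$ be the kernel of $e^{t(\Delta-q)/2}$ on $\mathcal G$. By the Feynman–Kac formula, with $B$ a standard Brownian bridge,

$$k_t(0,y)=(2\pi t)^{-r/2}e^{-|y|^2/(2t)}\,E\exp\left\{-\frac t2\int_0^1q(\theta y+\sqrt t\,B_\theta)\,d\theta\right\}.$$

The density of $(Z^{-t},Z^0,Z^t)$ at $(0,y,0)$ is $h(0)^2k_t(0,y)^2$. The same formulae hold for $O_\parallel$, with $q_0(y)=|Ry|^2-\operatorname{tr}(R|_{\mathcal G})$ in place of $q$.

If a centred normal vector with precision $\Omega$ is added to an independent vector $\xi$, the ratio of the new density to the old at $x$ is $E\exp(x'\Omega\xi-\xi'\Omega\xi/2)$. By (10), the ratio of the two three-wave densities at $(0,y,0)$, normalized to equal one at $y=0$, is therefore a moment generating function $M_t(y)$. Put $w=q_0-q$. Since $q$ and $q_0$ are bounded below and grow at most quadratically, dominated convergence gives

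$$t^{-1}\log M_t(y)\longrightarrow\kappa(y):=\int_0^1\{w(\theta y)-w(0)\}\,d\theta.$$

For every $s>0$, the moment generating functions $M_t^{\lfloor s/t\rfloor}$ converge everywhere to $e^{s\kappa}$, which is thus also a moment generating function. So $\kappa$ is the everywhere finite cumulant generating function of an infinitely divisible law. By the Lévy–Khintchine formula (Sato, 1999, Theorem 25.17), it is a convex polynomial of degree at most two plus

$$\int(e^{y\cdot z}-1-y\cdot z)\,\Pi(dz)$$

for some Lévy measure $\Pi$. A non-zero $\Pi$ would give exponential growth along some ray, whereas $\kappa(y)=O(1+|y|^2)$. Hence $\Pi=0$.

It follows that $w=w(0)+\kappa+y\cdot\nabla\kappa$ is a convex polynomial of degree at most two. So $q$ is quadratic, a condition familiar from filtering (Beneš, 1981). As $q\to\infty$, the function $h$ is the Gaussian ground state of a harmonic oscillator. Thus $\mu(x)=-Ax$, with $A$ symmetric, positive definite, and equal to $R$ on $\mathcal G^\perp$. Convexity of $w$ says that $R^2-A^2$ is positive semidefinite. Finally, (10) gives $A^{-1}-R^{-1}=2\Gamma\Phi\Gamma'$, so $R-A$ has column space $\mathcal G$. This proves (iii).

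*Two waves do not suffice.* Let $r=2$, and identify $\mathcal G$ isometrically with $\mathbb C$. Define a linear drift by $\mu(x)=-2x$ on $\mathcal G^\perp$ and $\mu(z)=(-1+\mathrm i/2)z$ on $\mathcal G$. It is not a gradient, so (iii) fails. Take $R=2I$, and subtract the two-wave covariance of $O$ from that of $X$. The remainder is supported on $\mathcal G\times\mathcal G$. Its diagonal blocks are $I/4$, and its cross block is multiplication by

$$b=\tfrac12ue^{\mathrm it/2}-\tfrac14u^2,\qquad u=e^{-t}.$$

Since $ut\le1-u$,

$$4|b|^2=(u-u^2/2)^2+u^3\{1-\cos(t/2)\}\le\tfrac14-\tfrac14(1-u)^2+\tfrac18(1-u)^2\le\tfrac14.$$

The remainder is therefore the covariance of a normal vector $(\Gamma F^1,\Gamma F^2)$, and the model fits $(0,t)$ for every $t>0$. ∎

## 6. Discussion

VanderWeele and Batty (2023) concluded that one-wave evidence for a single factor is inconclusive unless causal effects between factors can be ruled out in advance. In the setting studied here, a small number of waves removes the need for that assumption, apart from the family (2). The analyst need not model the causal effects, the dynamics of the factor, or the autocorrelation of the errors. For the family (2), no number of waves separates the network from a common factor with the correlation function (11). An intervention, or an outside restriction on the dynamics of the factor, is then required. The family includes the simplest linear picture of mutualism, in which similar facets reinforce one another equally.

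The results concern exact fit of population distributions. They give no sample sizes, and systems close to (2), or close to collapse, may be hard to detect in practice. They assume equilibrium, Brownian shocks of constant variance, and additive measurement with each indicator attached to one underlying factor. They therefore do not cover decaying shocks or ordinal responses. Within these assumptions, one question remains open. Theorem 3 shows that the third wave is needed when two factors are fitted, but we do not know whether it can be removed from condition (b) of Theorem 1.
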